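# Sharp growth of shape sensitivities in cheap optimal control of the Stokes problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider unconstrained distributed control of the steady Stokes system in a bounded $C^2$ domain of $\mathbb R^3$, with control cost $\alpha$ and a desired state in $H^1$. We determine how large the shape gradient of the optimal cost and the $L^2$ norm of the Piola material derivative of the optimal state can become as $\alpha\to0$. The worst case is taken over all measurable control regions and all deformation fields normalized in $C^s$. For $3/2<s\le2$ both quantities stay bounded. For every desired state that is not a gradient, their exact order is $|\log\alpha|^{1/2}$ if $s=3/2$, and $\alpha^{-(3-2s)/9}$ if $1\le s<3/2$. The lower bounds are obtained by deforming thin corrugated control regions inside the fluid.

**Keywords:** Stokes equation, cheap control, shape gradient, Piola material derivative, lower bounds, Babuška paradox

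## 1. Introduction

Shape derivatives of an optimal control problem are used to design the region where the control acts, see Kalise, Kunisch and Sturm (2018). For Stokes flow, Abdelbari, Nachi, Sokolowski and Szulc (2020) differentiated the optimality system along $C^2$ fields by means of the Piola transformation and derived the shape gradient. Their analysis is carried out for a fixed control cost $\alpha$ and a fixed control region $\omega$. We ask how far it can be made uniform in both.

When the control acts everywhere, the optimality system has stability estimates independent of $\alpha$ (Zulehner, 2011; Takacs, 2015). For general control operators, Gaspoz et al. (2020) obtain a condition number of order $\alpha^{-1/2}$, which is sharp in their abstract setting. For the shape gradient, the energy estimates give the bound $\alpha^{-1/4}$. We are not aware of an earlier sharp bound for shape sensitivities.

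The answer depends on the norm in which deformations are measured. For $1\le s\le2$ and $0<\alpha\le1$ set

$$\|\zeta\|_s=\|\zeta\|_\infty+\|D\zeta\|_\infty+\sup_{x\ne y}\frac{|D\zeta(x)-D\zeta(y)|}{|x-y|^{s-1}},$$

$$\Lambda_s(\alpha)=\begin{cases}\alpha^{-(3-2s)/9},&1\le s<3/2,\\ \sqrt{\log(e/\alpha)},&s=3/2,\\ 1,&3/2<s\le2.\end{cases}$$

In a bounded $C^2$ domain of $\mathbb R^3$, with a desired state in $H^1$, we bound the sensitivities by $C\Lambda_s(\alpha)\|\zeta\|_s$ for every measurable $\omega$ (Theorem 1). For $s\le3/2$ this growth is attained for every desired state that is not a gradient (Theorem 2). Under the same assumptions, a single open control region attains the rate of the shape gradient along a sequence $\alpha\to0$, up to any prescribed vanishing factor (Theorem 3). In the Lipschitz norm, used for descent methods by Deckelnick, Herbert and Hinze (2022), the exact loss is thus $\alpha^{-1/9}$.

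The upper bound allows both the wall and the control interface to move, so hypothesis H-1 of Abdelbari et al., which fixes the interface, is not needed. We do need a $C^2$ wall, whereas they start from a $C^1$ wall. Our examples move the interface and keep the wall fixed.

The exponent $3/2$ is known from Babuška-type paradoxes, in which an oscillating hinged boundary becomes clamped (Arrieta and Lamberti, 2017; Ferraresso and Lamberti, 2019). It also occurs for rough slip walls (Casado-Díaz, Luna-Laynez and Suárez-Grau, 2010). Our examples apply this mechanism to the adjoint state. The new points are the rates, their occurrence for every nongradient target, and the proof that no measurable control region is worse. That proof uses a local length scale modelled on the auxiliary function in Shen's (1995) form of the Fefferman–Phong inequality.

Section 2 recalls the control problem, and Section 3 its perturbation. Section 4 contains the upper bound and Section 5 the lower bounds.

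## 2. Optimal control problem

Throughout, $\Omega\subset\mathbb R^3$ is a bounded domain with $C^2$ boundary $\Gamma$, $\omega\subset\Omega$ is measurable, $u_d\in H^1(\mathbb R^3)^3$ and $0<\alpha\le1$. The viscosity is one. We write $(\cdot,\cdot)_E$ and $\|\cdot\|_E$ for the product and norm of $L^2(E)$, and omit $E=\Omega$. The optimal cost is

$$\mathcal J_\alpha(\omega)=\min_{z\in L^2(\omega)^3}\ \frac12\|u-u_d\|^2+\frac\alpha2\|z\|_\omega^2,$$

where

$$-\Delta u+\nabla p=z\chi_\omega,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma.\tag{2.1}$$

Put $V=\{v\in H^1_0(\Omega)^3:\operatorname{div}v=0\}$, $Y=V\cap H^2(\Omega)^3$ and $a(u,v)=(\nabla u,\nabla v)$. Let $\mathbb P$ be the Leray projection and $A=-\mathbb P\Delta$. The kernel of $\mathbb P$ consists of the gradients. We use three classical facts, see Galdi (2011, Chapters III–IV) and Giaquinta and Modica (1982).

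**(S1)** $A$ is an isomorphism from $Y$ onto the range of $\mathbb P$. For $1<q<\infty$, the no-slip Stokes solution with force $\operatorname{div}G$ and mean-zero pressure satisfies $\|\nabla u\|_{L^q}+\|p\|_{L^q}\le C\|G\|_{L^q}$.

**(S2)** On a ball or spherical shell, the Bogovskii operator is a right inverse of the divergence on mean-zero functions. It is bounded from $L^2$ to $H^1_0$ and from $H^1_0$ to $H^2_0$. Its bounds in the highest-order seminorms are invariant under dilations and locally uniform in the ratio of the radii.

**(S3)** There are $\kappa\ge2$ and $r_0,C>0$, depending only on $\Omega$, with the following property. Let $x\in\overline\Omega$, $r\le r_0$ and $D_r=\Omega\cap B(x,r)$. If $u\in V$ and $-\Delta u+\nabla p=0$ in $D_{\kappa r}$, then
$$\|\nabla u\|_{D_r}+\inf_{c\in\mathbb R}\|p-c\|_{D_r}\le Cr^{-1}\|u\|_{D_{\kappa r}}.$$

For $f_1\in L^2(\omega)^3$ and $f_2\in L^2(\Omega)^3$, consider the system for $(u,w)\in V^2$

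$$\begin{aligned}a(u,v)+\alpha^{-1}(w,v)_\omega&=\alpha^{-1/2}(f_1,v)_\omega&&\forall v\in V,\\ a(w,\varphi)-(u,\varphi)&=(f_2,\varphi)&&\forall\varphi\in V.\end{aligned}\tag{2.2}$$

Here $u$ solves (2.1) with $z=\alpha^{-1/2}f_1-\alpha^{-1}w$. The optimality system is the case $f_1=0$, $f_2=-u_d$. Set
$$[w]=\|w\|_{H^2(\Omega)}+\alpha^{-1/2}\|w\|_\omega .$$

**Lemma 1** *The left side of (2.2) defines an isomorphism from $V^2$ onto its dual. With $C=C(\Omega)$,*
$$\|u\|+\sqrt\alpha\,\|z\|_\omega+[w]\le C(\|f_1\|_\omega+\|f_2\|).\tag{2.3}$$

*Proof.* Taking $v=w$, $\varphi=u$ and subtracting gives
$$\|u\|^2+\alpha^{-1}\|w\|_\omega^2=\alpha^{-1/2}(f_1,w)_\omega-(f_2,u).$$
Together with $Aw=u+\mathbb Pf_2$ and (S1), this proves (2.3) and injectivity. The operator is a compact perturbation of an isomorphism, so the Fredholm alternative applies. ∎

**Lemma 2** *Let $\Phi(v)=\frac12\|Av+\mathbb Pu_d\|^2$, and let $(u,w)$ solve the optimality system. Then*
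$$\mathcal G_\alpha(\omega):=\tfrac12\|u_d\|^2-\mathcal J_\alpha(\omega)=\tfrac12(u,u_d)=\min_{v\in Y}\Big(\Phi(v)+\frac1{2\alpha}\|v\|_\omega^2\Big),\tag{2.4}$$
*and the minimizer is $w$.*

*Proof.* Since $Aw+\mathbb Pu_d=u$, the first equation of (2.2) is the Euler equation of this strictly convex minimization. The equalities follow from $\|u\|^2+\alpha^{-1}\|w\|_\omega^2=(u,u_d)$. ∎

## 3. Perturbation of the optimality system

Let $\zeta\in C_c^2(\mathbb R^3)^3$ and $T_t=I+t\zeta$. For small $t$, the inverse Piola transformation
$$P_tv=\big((\det DT_t)^{-1}DT_t\,v\big)\circ T_t^{-1}$$
maps $V$ onto the corresponding space on $T_t\Omega$. Let $(u_t,w_t)$ solve the optimality system for $(T_t\Omega,T_t\omega)$. Following Abdelbari et al. (2020), we denote by $\dot u_P,\dot w_P$ the derivatives at $t=0$ of $P_t^{-1}u_t,P_t^{-1}w_t$. We put $\dot z_P=-\dot w_P/\alpha$ on $\omega$, and write $d\mathcal J_\alpha(\omega)[\zeta]$ for the derivative of the optimal cost. Define

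$$\mathcal B_\zeta=D\zeta-(\operatorname{div}\zeta)I,\qquad \mathcal N_\zeta=\mathcal B_\zeta+D\zeta^T,\qquad \dot u_d=Du_d\,\zeta+D\zeta^Tu_d,$$
$$a_\zeta(u,v)=-(Du\,\mathcal N_\zeta,Dv)+a(\mathcal B_\zeta u,v)+a(u,\mathcal B_\zeta v).\tag{3.1}$$

The form $a_\zeta$ is symmetric and depends linearly on $\zeta$. The next lemma is their differentiability result in the form that we need.

**Lemma 3** *These derivatives exist, and for all $v,\varphi\in V$,*
$$\begin{aligned}a(\dot u_P,v)+\alpha^{-1}(\dot w_P,v)_\omega&=-a_\zeta(u,v)-\alpha^{-1}(\mathcal N_\zeta w,v)_\omega,\\ a(\dot w_P,\varphi)-(\dot u_P,\varphi)&=-a_\zeta(w,\varphi)+(\mathcal N_\zeta u-\dot u_d,\varphi).\end{aligned}\tag{3.2}$$
*Moreover, with $C=C(\Omega)$,*
$$|d\mathcal J_\alpha(\omega)[\zeta]|\le\tfrac12\|u_d\|\,\|\dot u_P\|+C\|\zeta\|_s\|u_d\|_{H^1}^2.\tag{3.3}$$
*For fixed $\alpha$ and $\zeta$, the number $d\mathcal J_\alpha(\omega)[\zeta]$ is continuous in $\chi_\omega\in L^1(\Omega)$.*

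*Proof.* Transport both the unknowns and the test functions by $P_t$. The resulting bilinear forms on $V$ are differentiable in operator norm. The Dirichlet form has derivative $a_\zeta$, and the $L^2$ products have derivatives with density $\mathcal N_\zeta u\cdot v$. The target becomes $DT_t^T(u_d\circ T_t)$, whose derivative in $L^2$ is $\dot u_d$. Lemma 1 now gives differentiability in $V^2$ and (3.2).

The identity $\mathcal J=\frac12\|u_d\|^2-\frac12(u,u_d)$ on $T_t\Omega$ gives
$$2\,d\mathcal J_\alpha(\omega)[\zeta]=\int_\Omega\operatorname{div}(|u_d|^2\zeta)-(\dot u_P,u_d)-(u,\dot u_d),$$
which implies (3.3). Finally, since $V\subset L^6$, the forms in (2.2) and (3.2) are norm continuous in $\chi_\omega\in L^1$. ∎

## 4. Upper bound for the Piola material derivative

In this section constants depend only on $\Omega$ and $s$.

### 4.1. The length scale of a control region

For $x\in\mathbb R^3$ let
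$$\rho(x)=\sup\{r\in(0,1]:\ r\,|\omega\cap B(x,r)|\le\alpha\}.$$
Inclusion of balls shows that $\rho$ is 1-Lipschitz. Also $\rho\ge\alpha^{1/4}/2$, and
$$\rho(x)\,|\omega\cap B(x,\rho(x))|\le\alpha,\qquad r\,|\omega\cap B(x,r)|\ge\alpha\ \text{ if }\rho(x)\le r<1.\tag{4.1}$$

The following inequality is a weak-type relative of the nonlinear interpolation inequalities of Kałamajska and Peszek (2012).

**Lemma 4** *For $f\in C_c^\infty(\mathbb R)$ and $\tau>0$,*
$$\int_{\{|f|\le\tau|f'|\}}f'^2\le8\tau\int_{\mathbb R}|f'f''|.$$

*Proof.* On a component of $\{f'\ne0\}$ put $q=f/(\tau f')$. Then
$$(f'^2\arctan q)'=\frac{f'^2}{\tau(1+q^2)}+f'f''\Big(2\arctan q-\frac q{1+q^2}\Big).$$
The function $f'^2\arctan q$ tends to zero at both ends of the component, and the last bracket is bounded by $\pi+\frac12$. Integrate, use $1+q^2\le2$ where $|q|\le1$, and sum over the components. ∎

From now on, elements of $Y$ are extended to $H^2(\mathbb R^3)^3$ by a fixed bounded extension operator.

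**Lemma 5** *For $w\in Y$ and $0<r<1$,*
$$\int_{\{\rho\le r\}}\big(|\nabla w|^2+r^{-2}|w|^2\big)\le C\min\{r,\ r^{10}\alpha^{-2}\}\,[w]^2.\tag{4.2}$$
*Consequently,*
$$\|\rho^{s-2}\nabla w\|_{\mathbb R^3}+\|\rho^{s-3}w\|_{\mathbb R^3}\le C\Lambda_s(\alpha)[w].\tag{4.3}$$

*Proof.* We use only that $w\in H^2(\mathbb R^3)$, so we may take $w$ scalar, smooth and compactly supported. We may also assume $r\ge\alpha^{1/4}/2$, since otherwise the set is empty. Then $r^2\le C\min\{r,r^{10}\alpha^{-2}\}$.

*Step 1: Affine approximation.* Consider the cubes $Q$ of a grid of side $r$ that meet $\{\rho\le r\}$. Write $Q^*=5Q$ and
$$m_Q=|\omega\cap Q^*|,\qquad e_Q^2=\|D^2w\|_{Q^*}^2+\alpha^{-1}\|w\|_{\omega\cap Q^*}^2.$$
Then $\sum e_Q^2\le C[w]^2$, and $m_Q\ge\alpha/r$ by (4.1). The Poincaré and Sobolev inequalities give an affine function $\pi_Q$, with gradient $M_Q$, such that
$$\sup_{Q^*}|w-\pi_Q|\le Cr^{1/2}e_Q,\qquad\|\nabla w-M_Q\|_{Q^*}\le Cre_Q.$$
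Since $m_Q^{-1}\|w\|_{\omega\cap Q^*}^2\le re_Q^2$, we obtain
$$m_Q^{-1}\|\pi_Q\|_{\omega\cap Q^*}^2\le Cre_Q^2.\tag{4.4}$$
Hence $\sup_Q|w|\le C(r|M_Q|+r^{1/2}e_Q)$, and
$$\int_Q\big(|\nabla w|^2+r^{-2}w^2\big)\le C\big(r^3|M_Q|^2+r^2e_Q^2\big).$$
It remains to bound $\sum r^3|M_Q|^2$ in two ways.

*Step 2: The bound $r^{10}\alpha^{-2}$.* If $M_Q\ne0$, the slab $\{|\pi_Q|\le h|M_Q|\}\cap Q^*$ has volume at most $Chr^2$. Take $h=cm_Q/r^2$ with $c$ small. At least half of $\omega\cap Q^*$ then lies outside the slab, so (4.4) gives $h^2|M_Q|^2\le Cre_Q^2$. Thus
$$r^3|M_Q|^2\le Cr^8m_Q^{-2}e_Q^2\le Cr^{10}\alpha^{-2}e_Q^2.\tag{4.5}$$

*Step 3: The bound $r$.* Fix a large absolute constant $K$. The cubes with $|M_Q|\le Kr^{-1/2}e_Q$ contribute at most $Cr^2[w]^2$.

In any other cube, $|w|\le Cr|M_Q|$. By Chebyshev's inequality, $|\nabla w-M_Q|\le|M_Q|/4$ on at least half of that cube. If $j$ indexes a component of $M_Q$ of largest modulus, then $|\partial_jw|\ge|M_Q|/4$ on this half. Therefore
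$$r^3|M_Q|^2\le32\sum_{j=1}^3\int_{Q\cap\{|w|\le Cr|\partial_jw|\}}|\partial_jw|^2.$$
Sum over these cubes and apply Lemma 4 on lines parallel to the axes. The sum is at most $Cr\|w\|_{H^2}^2$, which completes the proof of (4.2).

*Step 4: Summation.* Put $\ell=\alpha^{2/9}$. Decompose $\mathbb R^3$ according to the dyadic size $r$ of $\rho$. By (4.2), the square of the left side of (4.3) is at most
$$C[w]^2\Big(1+\ell^{-9}\sum_{r\le\ell}r^{2s+6}+\sum_{\ell<r<1}r^{2s-3}\Big)\le C\Lambda_s(\alpha)^2[w]^2.\qquad∎$$

### 4.2. The derivative of the Stokes form

**Lemma 6** *Let $u\in V$ and $-\Delta u+\nabla p=g\in L^2(\Omega)^3$. With the notation of (S3),*
$$\|\nabla u\|_{L^{6/5}(D_r)}+\inf_c\|p-c\|_{L^{6/5}(D_r)}\le C\big(\|u\|_{D_{\kappa r}}+r^{1/2}\|g\|_{L^1(D_{\kappa r})}\big).$$

*Proof.* Let $(u_1,p_1)$ be the no-slip Stokes solution with force $g_1=g\chi_{D_{\kappa r}}$. The Newtonian potential gives $g_1=\operatorname{div}G$ with $\|G\|_{L^{3/2,\infty}}\le C\|g_1\|_{L^1}$. By (S1), the Sobolev inequality and real interpolation,
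$$\|u_1\|_{L^{3,\infty}}+\|\nabla u_1\|_{L^{3/2,\infty}}+\|p_1\|_{L^{3/2,\infty}}\le C\|g_1\|_{L^1}.$$
On $D_{\kappa r}$, the $L^2$ norm of $u_1$ and the $L^{6/5}$ norms of $\nabla u_1$ and $p_1$ are therefore at most $Cr^{1/2}\|g_1\|_{L^1}$. Now apply (S3) to $(u-u_1,p-p_1)$ and use $\|\cdot\|_{L^{6/5}(D_r)}\le Cr\|\cdot\|_{D_r}$. ∎

**Lemma 7** *If $u$ solves (2.1) and $w\in Y$, then*
$$|a_\zeta(u,w)|\le C\Lambda_s(\alpha)\|\zeta\|_s\big(\|u\|+\sqrt\alpha\,\|z\|_\omega\big)[w].$$

*Proof.* Let $\|\zeta\|_s=1$.

*Step 1: A Whitney splitting of $\zeta$.* Put $\delta=\min\{r_0,1/(2\kappa)\}$. Choose a maximal family of points $x_i\in\overline\Omega$ for which the balls $B(x_i,r_i/10)$, with $r_i=\delta\rho(x_i)$, are disjoint. Set $B_i=B(x_i,r_i)$. Since $\rho$ is 1-Lipschitz, it is comparable to $r_i$ on $\kappa B_i$. Hence the balls $\frac12B_i$ cover $\overline\Omega$, and the balls $\kappa B_i$ have bounded overlap.

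Take $\theta_i\in C_c^\infty(B_i)$ with $\sum\theta_i=1$ near $\overline\Omega$ and $|D^k\theta_i|\le Cr_i^{-k}$ for $k\le3$. Let $\zeta_i$ be the first-order Taylor polynomial of $\zeta$ at $x_i$. On $\Omega$ we have
$$\zeta=\xi+\sum_i\eta_i,\qquad\xi=\sum_i\theta_i\zeta_i,\qquad\eta_i=\theta_i(\zeta-\zeta_i).$$
On $B_i$, $|\zeta-\zeta_i|+r_i|D(\zeta-\zeta_i)|\le Cr_i^s$. Writing $\xi=\zeta_j+\sum_i\theta_i(\zeta_i-\zeta_j)$ on $B_j\cap\Omega$, we find
$$|D\eta_i|\le Cr_i^{s-1},\qquad|D\xi|\le C,\qquad|D^2\xi|\le C\rho^{s-2},\qquad|D^3\xi|\le C\rho^{s-3}.$$

*Step 2: The smooth part.* In (3.1), integrate by parts to remove all derivatives from $u$. There are no boundary terms, because $u=0$ on $\Gamma$. Hence
$$|a_\xi(u,w)|\le C\|u\|\big(\|D^2w\|+\|\rho^{s-2}\nabla w\|+\|\rho^{s-3}w\|\big).$$

*Step 3: The local parts.* Let $\eta=\eta_i$. Since $\operatorname{div}w=0$, we have $\operatorname{div}(\mathcal B_\eta w)=\operatorname{tr}(Dw\,D\eta)$. Testing (2.1) with $\mathcal B_\eta w\in H_0^1(\Omega)^3$ gives, for every constant $c$,
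$$a_\eta(u,w)=-(Du\,\mathcal N_\eta,Dw)-(\mathcal B_\eta u,\Delta w)+(z,\mathcal B_\eta w)_\omega+\big(p-c,\operatorname{tr}(Dw\,D\eta)\big).$$
Only first derivatives of $\eta$ remain. We estimate the middle terms by the Cauchy–Schwarz inequality. For the first and last terms we use Hölder's inequality with exponents $6/5$ and $6$, Lemma 6, and
$$r_i^{1/2}\|z\|_{L^1(\omega\cap\kappa B_i)}\le\sqrt\alpha\,\|z\|_{\omega\cap\kappa B_i},\qquad\|\nabla w\|_{L^6(B_i)}\le C\big(\|D^2w\|_{B_i}+r_i^{-1}\|\nabla w\|_{B_i}\big).$$
The first of these inequalities follows from (4.1). As $r_i^{s-1}\le1$, we obtain
$$|a_{\eta_i}(u,w)|\le C\big(\|u\|_{\Omega\cap\kappa B_i}+\sqrt\alpha\|z\|_{\omega\cap\kappa B_i}\big)\big(\|D^2w\|_{B_i}+\alpha^{-1/2}\|w\|_{\omega\cap B_i}+\|\rho^{s-2}\nabla w\|_{B_i}\big).$$
Sum over $i$ using the bounded overlap, add Step 2, and apply (4.3). ∎

We can now prove the first main result.

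**Theorem 1** *Let $\Omega\subset\mathbb R^3$ be a bounded $C^2$ domain and $1\le s\le2$. There is $C=C(\Omega,s)$ such that, for all measurable $\omega\subset\Omega$, all $0<\alpha\le1$, all $u_d\in H^1(\mathbb R^3)^3$ and all $\zeta\in C_c^2(\mathbb R^3)^3$,*
$$\|\dot u_P\|+\sqrt\alpha\,\|\dot z_P\|_\omega\le C\Lambda_s(\alpha)\|\zeta\|_s\|u_d\|_{H^1},$$
$$|d\mathcal J_\alpha(\omega)[\zeta]|\le C\Lambda_s(\alpha)\|\zeta\|_s\|u_d\|_{H^1}^2.$$

*Proof.* Let $(\tilde u,\tilde w)$ solve (2.2) with $\|f_1\|_\omega,\|f_2\|\le1$. Test that system with $(v,\varphi)=(\dot w_P,\dot u_P)$, and test (3.2) with $(\tilde w,\tilde u)$. The sums of the left sides agree, so
$$\begin{aligned}\alpha^{-1/2}(f_1,\dot w_P)_\omega+(f_2,\dot u_P)={}&-a_\zeta(u,\tilde w)-a_\zeta(\tilde u,w)\\&-\alpha^{-1}(\mathcal N_\zeta w,\tilde w)_\omega+(\mathcal N_\zeta u-\dot u_d,\tilde u).\end{aligned}$$
By Lemmas 1 and 7, the right side is at most $C\Lambda_s(\alpha)\|\zeta\|_s\|u_d\|_{H^1}$. Take the supremum over $f_1,f_2$, and then use (3.3). ∎

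**Remark 1** *Power growth requires thin control regions. Suppose that $|\omega\cap B(y,r)|\ge c_0r^3$ for $y\in\omega$ and $r\le1$, as holds for a Lipschitz region. Then $m_Q\ge c_0r^3$ in (4.5), so the right side of (4.2) improves to $Cr^2[w]^2$. Summing over dyadic $r\ge\alpha^{1/4}/2$, we may replace $\Lambda_s(\alpha)$ in Theorem 1 by $1$ if $s>1$, and by $\sqrt{\log(e/\alpha)}$ if $s=1$. The constant then also depends on $c_0$.*

## 5. Lower bound for the shape gradient

In this section constants may also depend on $u_d$ and on the auxiliary sets and functions chosen below, but never on $\alpha$.

### 5.1. Choice of a sphere

Recall that $Y$ embeds compactly in $C(\overline\Omega)^3$. For a closed set $F\subset\overline\Omega$ define
$$Y_F=\{v\in Y:\ v=0\text{ on }F\},\qquad\gamma(F)=\min_{Y_F}\Phi,$$
and let $w_F$ be the unique minimizer. Its Euler equation shows that
$$w_F\ne0\iff(u_d,Av)\ne0\ \text{ for some }v\in Y_F.\tag{5.1}$$
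This property passes to closed subsets of $F$. For $F=\emptyset$ it says exactly that $u_d$ is not a gradient in $\Omega$.

**Lemma 8** *If $w_F\ne0$, there is a sphere $\Sigma$, bounding a closed ball in $\Omega\setminus F$, on which the normal derivative of $w_{F\cup\Sigma}$ is not identically zero.*

*Proof.* Let $O$ be a component of $\Omega\setminus F$ on which $w_F\not\equiv0$. We consider the spheres bounding closed balls in $O$. Their centres and radii form a connected open subset $\mathcal S$ of $\mathbb R^4$.

*Step 1: Regularity.* Fix such a sphere $\Sigma$ and a larger concentric ball $B'\Subset O$. We show that $w=w_{F\cup\Sigma}$ belongs to $H^3_{\rm loc}(B')$.

For solenoidal $v\in H_0^2(B')^3$ we have $Av=-\Delta v$. The Euler equation therefore gives $(\Delta w-u_d,\Delta v)=0$ whenever such a field vanishes on $\Sigma$.

Every $b\in H^{3/2}(\Sigma)^3$ with zero flux is the trace of a solenoidal field in $H_0^2(B')^3$. Indeed, extend $b$ with normal derivative $-(\operatorname{div}_\Sigma b)n$. The divergence of the extension is in $H_0^1$ and has mean zero on each side of $\Sigma$, and (S2) removes it. It follows that there is $\mu\in H^{-3/2}(\Sigma)^3$ with
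$$(\Delta w-u_d,\Delta v)=\langle\mu,v|_\Sigma\rangle$$
for all solenoidal $v\in H_0^2(B')^3$.

The kernel $E(x)=(32\pi)^{-1}(x\otimes x/|x|-3|x|I)$ is solenoidal and has symbol
$$\widehat E(\xi)=|\xi|^{-4}\big(I-\xi\otimes\xi/|\xi|^2\big).$$
In $B'$, the solenoidal field $W=w-E*(\mu\delta_\Sigma)$ satisfies $\Delta^2\operatorname{curl}W=\Delta\operatorname{curl}u_d\in H^{-2}$. Hence $W\in H^3_{\rm loc}(B')$. Since $w=0$ on $\Sigma$, the trace of $E*(\mu\delta_\Sigma)$ lies in $H^{5/2}(\Sigma)$.

The map from $\mu$ to this trace is a classical pseudodifferential operator of order $-3$, with principal symbol $(2\pi)^{-1}\int_{\mathbb R}\widehat E(\xi+\tau n)\,d\tau$ for tangent vectors $\xi\ne0$ (see Hsiao and Wendland, 2008, Chapter 8). This matrix is positive definite, because the integrands are nonnegative and have no common null vector. Ellipticity gives $\mu\in H^{-1/2}(\Sigma)$. Thus $\mu\delta_\Sigma\in H^{-1}(\mathbb R^3)$ and $w\in H^3_{\rm loc}(B')$.

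*Step 2: If the lemma fails, $\gamma(F\cup\Sigma)$ is constant on $\mathcal S$.* In that case $w=0$ and $Dw=0$ on $\Sigma$, for every $\Sigma\in\mathcal S$.

Choose $\zeta\in C_c^\infty(B')^3$ equal near $\Sigma$ to a combination of a translation and a dilation. The spheres $T_t\Sigma$ move along a line in $\mathcal S$, whose direction is arbitrary. By Step 1,
$$P_tw=w+t(\mathcal B_\zeta w-Dw\,\zeta)+o(t)\quad\text{in }Y.$$
The first-order term belongs to $Y_{F\cup\Sigma}$, so the Euler equation gives
$$\gamma(F\cup T_t\Sigma)\le\Phi(P_tw)=\gamma(F\cup\Sigma)+o(t).$$
The function $\Sigma\mapsto\gamma(F\cup\Sigma)$ is also lower semicontinuous, by weak compactness in $Y$ and uniform convergence. Along every segment in $\mathcal S$ it is therefore continuous, with nonpositive upper Dini derivatives in both directions. Hence it is constant.

*Step 3: The constant is $\gamma(F)$.* Take $x\in O$ at small distance $3r$ from $\partial O$, and write $B_r=B(x,r)$. Let $\theta\in C_c^\infty(B_{2r})$ be a standard cutoff equal to one near $\overline{B_r}$. Correct the divergence of $\theta w_F$ in $B_{2r}\setminus\overline{B_r}$ by (S2). This gives $v\in Y_F$, equal to $w_F$ on $\overline{B_r}$, with
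$$\begin{aligned}\|v\|_{H^2}&\le C\big(\|D^2w_F\|_{B_{2r}}+r^{-1}\|\nabla w_F\|_{B_{2r}}+r^{-2}\|w_F\|_{B_{2r}}\big)\\&\le C\big(\|D^2w_F\|_{B_{4r}}+\|\nabla w_F\|_{L^6(B_{4r})}\big).\end{aligned}$$
The last line uses Morrey's inequality and the fact that $w_F$ vanishes on $\partial O\subset F\cup\Gamma$. It tends to zero with $r$. Comparison with $w_F-v$ shows that $\gamma(F\cup\partial B_r)\to\gamma(F)$.

If the lemma failed, we would thus have $\gamma(F\cup\Sigma)=\gamma(F)$ on all of $\mathcal S$. By uniqueness of minimizers, $w_F$ would vanish on all these spheres, and hence on $O$. This is a contradiction. ∎

### 5.2. Corrugated shells

**Lemma 9** *Let $1\le s\le3/2$. Let $U\subset\Omega$ be open, possibly empty, and suppose that $w_F\ne0$ for $F=\overline U$. Let $\Sigma$ be given by Lemma 8. There is $c>0$ such that, for every sufficiently small $\alpha$, there are a smooth connected shell $S_\alpha$ and a field $\zeta\in C_c^\infty(\Omega\setminus F)^3$ with*
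$$\|\zeta\|_s\le1,\qquad|d\mathcal J_\alpha(U\cup S_\alpha)[\zeta]|\ge c\Lambda_s(\alpha).$$
*Any given neighbourhood of $\Sigma$ contains $\overline{S_\alpha}$ for small $\alpha$.*

*Proof.* Let $\Sigma=\{|x|=R\}$, and use the coordinates $y=Rx/|x|\in\Sigma$ and $\sigma=|x|-R$. Put $w_*=w_{F\cup\Sigma}$. After a rotation, $\partial_\sigma w_*\not\equiv0$ on the open upper hemisphere, which we parametrize by $(y_1,y_2)$. Choose a smooth vector field $\phi$, compactly supported in this hemisphere, such that the functional
$$\lambda(v)=\int\phi(y)\cdot\partial_\sigma v(y,0)\,dy_1dy_2$$
satisfies $\lambda(w_*)=1$. By uniqueness of $w_*$,
$$\gamma_*:=\min\{\Phi(v):\ v\in Y_{F\cup\Sigma},\ |\lambda(v)|\le\tfrac12\}>\Phi(w_*).$$
Set $d=\gamma_*-\Phi(w_*)$.

*Step 1: Construction.* Let $\ell=\alpha^{2/9}$. If $s<3/2$, let $\mathcal K$ consist of the largest power of two not exceeding $\ell^{-1}$. If $s=3/2$, let $\mathcal K$ consist of all powers of two in $[\ell^{-3/4},\ell^{-1}]$. For small $\alpha$, this interval contains $\mathcal K$ in both cases. With $N=\#\mathcal K$, define
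$$f(y_1)=N^{-1/2}\sum_{k\in\mathcal K}k^{-3/2}\sin ky_1,\qquad\psi(y_1)=N^{-1/2}\sum_{k\in\mathcal K}k^{3/2}\sin ky_1.$$
Then
$$\|f\|_\infty\le C\ell^{9/8},\qquad\|\psi\|_\infty\le C\ell^{-3/2},\qquad\|f\|_s\le C/\Lambda_s(\alpha).\tag{5.2}$$
For $s<3/2$ the last bound follows from $k^{s-3/2}\le C\ell^{3/2-s}$. For $s=3/2$ it follows from $N\ge c\log(e/\alpha)$ and the dyadic estimate $\sum_kk^{-1/2}\min\{2,k\tau\}\le C\tau^{1/2}$.

We shall fix a small $\varepsilon\in(0,1)$, then a large $L\geq1$, and finally let $\alpha\to0$. Put $h=\varepsilon\alpha^{1/3}=\varepsilon\ell^{3/2}$ and
$$\omega_t=U\cup\{|\sigma-tf(y_1)|<h\},\qquad0\le t\le L.$$
Let $\zeta_0=\theta(\sigma)f(y_1)x/|x|$, where $\theta$ is a fixed cutoff with small support, equal to one near zero. Then $\|\zeta_0\|_s\le C/\Lambda_s(\alpha)$. For small $\alpha$ and $\tau$, the map $I+\tau\zeta_0$ preserves $\Omega$ and sends $\omega_t$ onto $\omega_{t+\tau}$. Hence
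$$\frac d{dt}\mathcal G_\alpha(\omega_t)=-d\mathcal J_\alpha(\omega_t)[\zeta_0].\tag{5.3}$$

*Step 2: The round shell.* Since $w_*\in H^2$ vanishes on $\Sigma$, we have $\|w_*(\cdot,\sigma)\|_{\Sigma}\le C|\sigma|$. Using $w_*$ in (2.4) gives
$$\mathcal G_\alpha(\omega_0)\le\Phi(w_*)+Ch^3/\alpha=\Phi(w_*)+C\varepsilon^3.$$
Fix $\varepsilon$ so that $C\varepsilon^3\le d/3$.

*Step 3: The corrugated shell.* Let $w$ be the minimizer in (2.4) for $\omega_L$. Comparison with zero gives $[w]\le C$. In this step, constants denoted by $C$ are also independent of $L$. The traces $w^0=w(\cdot,0)$ and $w^1=\partial_\sigma w(\cdot,0)$ are bounded in $H^{3/2}(\Sigma)$ and $H^{1/2}(\Sigma)$, respectively.

For almost every $y$ and all $\sigma$ in a fixed small interval around zero, Taylor's formula gives
$$|w(y,\sigma)-w^0(y)-\sigma w^1(y)|\le|\sigma|^{3/2}\|\partial_\sigma^2w(y,\cdot)\|_{L^2}.$$
Averaging over $|\sigma-Lf|<h$, we obtain
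$$\|w^0+Lfw^1\|_\Sigma\le C(\alpha/h)^{1/2}+C(L\ell^{9/8})^{3/2}\le C\ell^{3/2}.\tag{5.4}$$
The last inequality holds for $\alpha$ small in terms of $L$, because $27/16>3/2$. In particular, $w^0\to0$ in $L^2(\Sigma)$.

Set $W_j(y_1)=\int\phi\cdot w^j\,dy_2$ for $j=0,1$. These functions have support in a fixed interval and are bounded in $H^{3/2-j}(\mathbb R)$. By periodization,
$$\sum_{m\in\mathbb Z}|m|^3|\widehat W_0(m)|^2+\sum_{m\in\mathbb Z}|m|\,|\widehat W_1(m)|^2\le C.$$
The Cauchy–Schwarz inequality gives $|\int W_0\psi|\le C$. Test $w^0+Lfw^1$ against $\phi\psi$. By (5.2) and (5.4),
$$L\Big|\int W_1f\psi\,dy_1\Big|\le C.\tag{5.5}$$

Expand $f\psi$ in cosines. Its constant term is $\frac12$. Each other term comes from a pair $k,k'\in\mathcal K$, has coefficient of modulus at most $N^{-1}(k'/k)^{3/2}$, and has integer frequency at least $\frac12\max\{k,k'\}$. Its integral against $W_1$ is therefore at most
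$$CN^{-1}k'k^{-3/2}\le CN^{-1}\ell^{1/8}$$
in modulus. There are at most $2N^2$ such terms, and $N\ell^{1/8}\to0$. Since $\int W_1=\lambda(w)$, inequality (5.5) yields $\limsup_{\alpha\to0}|\lambda(w)|\le C/L$.

Fix $L$ so that this bound is at most $\frac12$. Every weak limit of $w$ in $Y$ vanishes on $\Sigma$ and satisfies $|\lambda|\le\frac12$. It also vanishes on $F$, because $\|w\|_U\le C\sqrt\alpha$. By weak lower semicontinuity,
$$\liminf_{\alpha\to0}\mathcal G_\alpha(\omega_L)\ge\gamma_*.$$

*Step 4: Conclusion.* For small $\alpha$, Steps 2 and 3 give
$$\mathcal G_\alpha(\omega_L)-\mathcal G_\alpha(\omega_0)\ge d/3.\tag{5.6}$$
By (5.3) and the mean value theorem, $|d\mathcal J_\alpha(\omega_t)[\zeta_0]|\ge d/(3L)$ for some $t\in(0,L)$. Take $S_\alpha=\omega_t\setminus U$ and $\zeta=\zeta_0/\|\zeta_0\|_s$. ∎

The second main result follows.

**Theorem 2** *Let $\Omega\subset\mathbb R^3$ be a bounded $C^2$ domain and $1\le s\le3/2$. Suppose that $u_d\in H^1(\mathbb R^3)^3$ is not a gradient in $\Omega$. There are $c,\alpha_0>0$ such that, for each $0<\alpha\le\alpha_0$, some smooth connected region $\omega\Subset\Omega$ and some $\zeta\in C_c^\infty(\Omega)^3$ with $\|\zeta\|_s\le1$ satisfy*
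$$|d\mathcal J_\alpha(\omega)[\zeta]|\ge c\Lambda_s(\alpha),\qquad\|\dot u_P\|\ge c\Lambda_s(\alpha).$$

*Proof.* Apply Lemma 9 with $U=\emptyset$. The second bound follows from (3.3), since $\Lambda_s(\alpha)\to\infty$. ∎

**Remark 2** *Gradients must be excluded. If $u_d$ is a gradient in $\Omega$, then so is $\dot u_d$, and $u=w=\dot u_P=0$ for every control region.*

**Remark 3** *The instability also appears for finite deformations. By (5.6), a deformation of $C^s$ norm at most $C/\Lambda_s(\alpha)$ changes the optimal cost by an amount bounded below independently of $\alpha$.*

### 5.3. A control region independent of $\alpha$

**Theorem 3** *Under the assumptions of Theorem 2, let $\epsilon(\alpha)>0$ tend to zero as $\alpha\to0$. There is an open set $\omega\subset\Omega$, a countable union of disjoint smooth shells, such that*
$$\limsup_{\alpha\to0}\ \frac1{\epsilon(\alpha)\Lambda_s(\alpha)}\ \sup_{\substack{\zeta\in C_c^\infty(\Omega)^3\\ \|\zeta\|_s\le1}}|d\mathcal J_\alpha(\omega)[\zeta]|=\infty.$$

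*Proof.* *Step 1: Thickening the sphere.* Let $F$ and $\Sigma$ be as in Lemma 8, and let $\Sigma^\delta$ be the closed $\delta$-neighbourhood of $\Sigma$. We claim that $w_{F\cup\Sigma^\delta}\ne0$ for small $\delta$.

The field $w_*=w_{F\cup\Sigma}$ is nonzero, so $(u_d,Aw_*)=-\|Aw_*\|^2\ne0$. Take a radial cutoff $\theta_\delta$, equal to one on $\Sigma^{2\delta}$ and supported in $\Sigma^{3\delta}$, with $|\nabla\theta_\delta|\le C/\delta$. Since $w_*=0$ on $\Sigma$, we have $\theta_\delta w_*\to0$ in $H^1$.

Let $B'\Subset\Omega\setminus F$ be a larger concentric ball. The flux of $w_*$ through each sphere in $B'$ is zero. Hence (S2) corrects the divergence of $\theta_\delta w_*$ on both components of $B'\setminus\Sigma^\delta$, with uniform bounds. We obtain fields $v_\delta\in Y$, supported in $\overline{B'}$ and equal to $w_*$ on $\Sigma^\delta$, that tend to zero in $H^1$. Thus
$$(u_d,Av_\delta)=(\nabla u_d,\nabla v_\delta)\to0.$$
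The claim follows from (5.1), applied with $v=w_*-v_\delta$.

*Step 2: Induction.* Start with $U_0=\emptyset$. Given $U_{j-1}$ with $w_{\overline{U_{j-1}}}\ne0$, apply Lemma 9. For any sufficiently small $\alpha_j\le1/j$ it gives a shell $S_j$, disjoint from $U_{j-1}$, and a field $\zeta_j$ with $\|\zeta_j\|_s\le1$, such that $U_j=U_{j-1}\cup S_j$ satisfies
$$|d\mathcal J_{\alpha_j}(U_j)[\zeta_j]|>j\,\epsilon(\alpha_j)\Lambda_s(\alpha_j).\tag{5.7}$$
By Step 1, $w_{\overline{U_j}}\ne0$ if $\alpha_j$ is small enough, so the construction continues.

By Lemma 3 there is $\delta_j>0$ such that (5.7) persists when a set of measure at most $\delta_j$ is added to $U_j$. At each stage $j\ge2$, also take $\alpha_j$ so small that $|S_j|\le2^{-j}\min_{i<j}\delta_i$. Then (5.7) holds for every $j$ with $U_j$ replaced by $\omega=\bigcup_iS_i$. ∎

## 6. Conclusion

For unconstrained Stokes control in a bounded three-dimensional $C^2$ domain, with a nongradient $H^1$ target and $1\le s\le2$, the shape gradient and the $L^2$ norm of the Piola material derivative are bounded uniformly in $\alpha$ and $\omega$ exactly when $s>3/2$. Below this threshold the largest order of growth is attained by shells of thickness of order $\alpha^{1/3}$, corrugated at wavelength $\alpha^{2/9}$. At the threshold it is attained by superposing logarithmically many wavelengths. We have not treated walls below $C^2$, control constraints, or lower bounds for deformations that move only the wall.

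## References

Abdelbari, M., Nachi, K., Sokolowski, J. and Szulc, K. (2020) Shape sensitivity of optimal control for the Stokes problem. *Control and Cybernetics* **49**(1).

Arrieta, J. M. and Lamberti, P. D. (2017) Higher order elliptic operators on variable domains. Stability results and boundary oscillations for intermediate problems. *J. Differential Equations* **263**. arXiv:1502.04373.

Casado-Díaz, J., Luna-Laynez, M. and Suárez-Grau, F. J. (2010) Asymptotic behavior of a viscous fluid with slip boundary conditions on a slightly rough wall. *Math. Models Methods Appl. Sci.* **20**.

Deckelnick, K., Herbert, P. J. and Hinze, M. (2022) A novel $W^{1,\infty}$ approach to shape optimisation with Lipschitz domains. *ESAIM: COCV* **28**. arXiv:2103.13857.

Ferraresso, F. and Lamberti, P. D. (2019) On a Babuška paradox for polyharmonic operators: spectral stability and boundary homogenization for intermediate problems. arXiv:1911.10965.

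Galdi, G. P. (2011) *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, second ed. Springer.

Gaspoz, F., Kreuzer, C., Veeser, A. and Wollner, W. (2020) Quasi-best approximation in optimization with PDE constraints. *Inverse Problems* **36**. arXiv:1904.07049.

Giaquinta, M. and Modica, G. (1982) Non linear systems of the type of the stationary Navier–Stokes system. *J. Reine Angew. Math.* **330**.

Hsiao, G. C. and Wendland, W. L. (2008) *Boundary Integral Equations.* Springer.

Kałamajska, A. and Peszek, J. (2012) On some nonlinear extensions of the Gagliardo–Nirenberg inequality with applications to nonlinear eigenvalue problems. *Asymptotic Analysis* **77**.

Kalise, D., Kunisch, K. and Sturm, K. (2018) Optimal actuator design based on shape calculus. *Math. Models Methods Appl. Sci.* **28**. arXiv:1711.01183.

Shen, Z. (1995) $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Inst. Fourier* **45**.

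Takacs, S. (2015) A robust all-at-once multigrid method for the Stokes control problem. *Numer. Math.* **130**. arXiv:1502.04121.

Zulehner, W. (2011) Nonstandard norms and robust estimates for saddle point problems. *SIAM J. Matrix Anal. Appl.* **32**.
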